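# FROM PAIRS TO SWARMS: TIME, DRAG, AND DELTA-V MARGINS FOR PROPULSIVE-DIFFERENTIAL DRAG RECONFIGURATION

Claude

*Autonomous unpublished manuscript*

## Abstract

Closed-form propulsive-differential drag control plans for two spacecraft at a time, but a member of a swarm cannot fly a different attitude for each partner. This paper bounds the cost of that conflict for swarms of any size, assuming linear dynamics and an atmospheric density common to all members. If every $k\le d+1$ spacecraft can reconfigure $d$ states by drag alone, the whole swarm can do so with $2-k/(d+1)$ times the drag range. This factor is optimal over linear time-variant systems. For along-track control of identical spacecraft at constant density, with tangential thrust, the worst cases are found exactly. A swarm needs at most $9/8$ of the time of its slowest pair without thrust, and at most $5/4$ with arbitrary delta-v budgets. For the same model, the exact worst-case trade between added drag and added delta-v in a fixed control window is derived.

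## INTRODUCTION

Small spacecraft in Low Earth Orbit can save propellant by changing attitude to modulate atmospheric drag. Hunter and D'Amico combined this actuator with impulsive thrust, and obtained closed-form hybrid maneuver plans from reachable sets in Relative Orbital Element (ROE) space [1, 2]. Their motivation is the swarm, and their control problem contains one chief and one deputy. For thrust alone this is enough, because each deputy can maneuver about a passive chief. Differential drag, however, uses the attitudes of both spacecraft, and two deputies may demand opposite attitudes from their chief. This raises a question: if every pair in a swarm can be reconfigured, how much more time, drag, or delta-v does the swarm need?

Previous research has treated this coupling by computation. Harris and Açıkmeşe solved the minimum-time drag rendezvous of several spacecraft numerically [3]. Foster et al. assigned slots in the Planet constellation by minimizing the largest phasing time between a reference satellite and any other, and then resolved the conflicts by simulated annealing [4]. Mulla et al. used Helly's theorem to reduce the minimum-time consensus of double integrators to triples of agents [5], and Rautela applied this reduction under fuel budgets [6]. These methods solve a given instance. To the author's knowledge, they provide no bound on how far a swarm can lag its worst pair.

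Related questions are classical in convex geometry. Suppose that any two members of a family of translates of a symmetric convex body in $\mathbb R^d$ intersect. Bohnenblust, extending Jung's Euclidean theorem, showed that all of them intersect after dilation by $2d/(d+1)$ [7]. Grünbaum allowed copies of unequal size [8]. When any $k$ translates intersect, Brandenberg and König found the optimal factor over all symmetric bodies to be $\min\{2d/(d+1),\,d/(k-1)\}$ [9, Section 4]. For the four in-plane ROE, this bound gains nothing from checking triples instead of pairs. It also says nothing about time, because a longer control window shears the reachable set as well as enlarging it.

This work makes two contributions. First, a closed-form rule merges the drag profiles of groups of $k$ spacecraft and achieves the factor $2-k/(d+1)$, even for unequal spacecraft. The case $k=2$ recovers the classical factor. For every $3\le k\le d$, the result strictly improves the bound of [9] for zonoids, the class of bodies to which drag reachable sets belong. Second, the exact time, drag, and delta-v margins are found in the $\Delta\delta\boldsymbol a$ plane for identical spacecraft at constant density. Without thrust, the slowest pair predicts the swarm's reconfiguration time within a factor of $9/8$, whereas the slowest chief-deputy pair can miss by a factor of $4$.

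The paper proceeds in four steps. First, the swarm problem is posed as an intersection of reachable sets. Second, the merging rule is derived. Third, the reachable sets of the $\Delta\delta\boldsymbol a$ plane are used to prove the along-track margins. Finally, explicit reconfigurations establish which margins cannot be reduced.

## BACKGROUND

### Relative Orbital Element Dynamics

This work uses the near-circular, J2-perturbed model of [1] over a control window $[0,T]$. An impulse $\boldsymbol w$ at time $t$ changes the final state by $\boldsymbol\Gamma(t)\boldsymbol w$. For the in-plane ROE $(\delta a,\delta\lambda,\delta e_x,\delta e_y)$, the tangential column of $\boldsymbol\Gamma$ is

$$
\boldsymbol\gamma_0(t)=\frac{2}{an}\begin{bmatrix}1 & \hat\Phi\,(T-t) & \cos(\nu t+\phi) & \sin(\nu t+\phi)\end{bmatrix}^{\mathsf T} \tag{1}
$$

where $a$ and $n$ are the semi-major axis and mean motion of the reference orbit, $\hat\Phi\approx-3n/2$ is the along-track drift coefficient, $\nu=n-\dot\omega>0$, and $\phi$ is a constant. The first two components form the $\Delta\delta\boldsymbol a$ plane. The number of targeted states is denoted by $d$, so $d=2$ in that plane and $d=4$ for the full in-plane problem.

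### Reachable Sets and Helly's Theorem

A spacecraft with ballistic coefficient $B(t)$ has tangential acceleration $-q(t)B(t)$, where $q=\tfrac12\rho n^2a^2$ and $\rho(t)$ is the atmospheric density. With $\boldsymbol\gamma=q\boldsymbol\gamma_0$, the unit reachable sets for drag and thrust are

$$
Z=\left\{\int_0^T\boldsymbol\gamma(t)u(t)\,dt:\ |u|\le1\right\},\qquad
K=\operatorname{conv}\{\boldsymbol\Gamma(t)\boldsymbol w:\ t\in[0,T],\ \|\boldsymbol w\|_2\le1\}. \tag{2}
$$

Both are convex and symmetric, and a set of the form $Z$ is called a zonoid.

Helly's theorem states that finitely many convex sets in $\mathbb R^d$ have a common point if every subfamily of at most $d+1$ has one [10]. In particular, intervals that meet pairwise have a common point. Throughout, $z_+=\max(z,0)$.

## PROBLEM DEFINITION

Consider $N\ge2$ spacecraft that experience the same known density $\rho(t)$. Spacecraft $i$ has delta-v budget $c_i\ge0$ and ballistic coefficient $B_i^{\rm mid}-u_i(t)$. Its drag profile $u_i$ may take any value in $[-r_i,r_i]$, where $r_i>0$. As in [1], attitude changes are instantaneous, thrust and drag are independent, and no collision constraint is imposed.

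Let $\boldsymbol x_i$ be the final error of spacecraft $i$ from its slot when $u_i=0$ and no thrust is used. Only relative states are prescribed, so a group is in formation when all of its members have the same final error. A group $S$ is therefore called *feasible* if

$$
\bigcap_{i\in S}\left(\boldsymbol x_i+r_iZ+c_iK\right)\ne\emptyset. \tag{3}
$$

For a pair, this reads $\boldsymbol x_i-\boldsymbol x_j\in(r_i+r_j)Z+(c_i+c_j)K$. This is the continuous-time hybrid problem of [1] with total cost at most $c_i+c_j$.

A *drag factor* $J$ replaces each $r_i$ by $Jr_i$ and leaves $\boldsymbol x_i$ fixed. For identical spacecraft, it multiplies the available differential drag by $J$. Equivalently, $1/J$ is the fraction of the true range that a planner may use when checking small groups.

## CLOSED-FORM MERGING OF DRAG PROFILES

Adding one function of time to every drag profile changes no relative state. Plans made for different groups can therefore be averaged, and their common part can then be removed at each instant. This argument applies to any integrable $\boldsymbol\gamma$ and any $\boldsymbol\Gamma$.

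**Theorem 1.** *Let $m=\min(N,d+1)$ and $2\le k\le m$. Suppose $c_i=cr_i$ for some $c\ge0$, which includes drag-only control. If every group of $k$ spacecraft is feasible, then the swarm is feasible with drag factor $J=2-k/m$ and budgets $(2-2/m)c_i$.*

*Proof.* By Helly's theorem it suffices to treat $N=m$. The case $k=m$ is trivial, so let $m\ge3$ and $\beta=1-2/m$.

First, weights are assigned to the spacecraft. Set $\theta_i=\tfrac12(\eta/r_i-\beta)_+$, with $\eta>0$ chosen by continuity so that $\sum\theta_i=1$. Suppose $p$ weights are positive. Summing over these gives $\eta\sum1/r_i=2+p\beta$, and the Cauchy-Schwarz inequality gives $\sum r_i\ge p^2\eta/(2+p\beta)$. Hence

$$
W:=\sum\theta_ir_i=\tfrac12\Big(p\eta-\beta\sum r_i\Big)\le\frac{p\eta}{2+p\beta}\le\eta,
$$

where the last step uses $p\le m$. Since $2\theta_ir_i\ge\eta-\beta r_i$,

$$
W-2\theta_ir_i\le\beta r_i\qquad\text{for every }i. \tag{4}
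$$

Second, the plans are averaged. Choose a feasible plan for each group $S$ of size $k$, with drag profiles $u_i^S$. For $h\ne i$, let $\bar u_{ih}$ be the average of $u_i^S$ over the groups containing both $i$ and $h$. Define

$$
f_i=\sum_{h\ne i}\theta_h(\bar u_{ih}-\bar u_{hi}),\qquad u_i(t)=f_i(t)-\max_j\big(f_j(t)-Jr_j\big). \tag{5}
$$

Combine the impulses by the same linear formula as $f_i$. Every plan containing $i$ and $h$ equalizes their errors, so the difference of their averaged plans produces the change $\boldsymbol x_h-\boldsymbol x_i$. Thus $f_i$ and the combined impulses bring every spacecraft to $\sum_h\theta_h\boldsymbol x_h$. Passing from $f_i$ to $u_i$ moves all spacecraft equally. By Eq. (4), the impulses of spacecraft $i$ cost at most

$$
c\sum_{h\ne i}\theta_h(r_i+r_h)=c\,(r_i+W-2\theta_ir_i)\le(2-2/m)c_i .
$$

Third, the drag limits are checked. For $i\ne j$,

$$
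f_i-f_j=(\theta_i+\theta_j)(\bar u_{ij}-\bar u_{ji})+\sum_{h\ne i,j}\theta_h\big[(\bar u_{ih}-\bar u_{jh})-(\bar u_{hi}-\bar u_{hj})\big]. \tag{6}
$$

A fraction $(k-2)/(m-2)$ of the groups containing $h$ and $i$ also contain $j$. These groups contribute identical terms to $\bar u_{hi}$ and $\bar u_{hj}$, so $|\bar u_{hi}-\bar u_{hj}|\le2r_h(m-k)/(m-2)$. Adding Eq. (4) for $i$ and $j$ gives $2\sum_{h\ne i,j}\theta_hr_h\le\beta(r_i+r_j)$. Therefore

$$
|f_i-f_j|\le(r_i+r_j)\left(1+\frac{m-k}{m-2}\,\beta\right)=J(r_i+r_j).
$$

This gives $u_i\ge-Jr_i$, and the term $j=i$ in the maximum gives $u_i\le Jr_i$. ∎

For $N\le d+1$, Eq. (5) is an explicit swarm plan. For larger swarms, the theorem asserts that a plan exists. When $k=2$ and the spacecraft are identical, the construction reduces to the classical centroid argument. The improvement for $k\ge3$ comes from the cancellation in Eq. (6). Table 1 lists the in-plane values.

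**Table 1. Drag factors sufficient for in-plane ($d=4$) drag-only control of any number of spacecraft.**

| Size $k$ of feasible groups | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| General symmetric bodies of equal size [9] | 8/5 | 8/5 | 4/3 | 1 |
| Theorem 1 | 8/5 | 7/5 | 6/5 | 1 |

## SWARM REACHABLE SETS IN THE $\Delta\delta\boldsymbol a$ PLANE

Large along-track changes are the main application of hybrid control, and they admit much smaller margins. The *along-track model* makes the following assumptions:

- The density is constant, and all spacecraft have the same ballistic coefficient limits.
- Impulses are tangential. The budgets $c_i$ are arbitrary.
- Only $\delta a$ and $\delta\lambda$ are targeted, and the slots follow uncontrolled relative motion, such as fixed along-track offsets.

A group that is in formation can then coast, so feasibility persists in longer windows.

Let $D$ be the largest differential drag acceleration of a pair. Scale the $\delta a$ error by $na/2$ to obtain $v$, and the $\delta\lambda$ error by $na/(2\hat\Phi)$ to obtain $p$. In units with $D=T=1$, the dynamics are $\dot p=v$ and $\dot v=u$ with $|u|\le J/2$, and impulses are jumps in $v$. Delta-v is measured in units of $DT$.

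For a window of length $\tau$, describe the final state by $v$ and $y=4p-2\tau v$. Uncontrolled motion from $(p_i,v_i)$ ends at $y_i(\tau)=4p_i+2\tau v_i$. A control adds $\int u\,dt$ to $v$ and $\int(2\tau-4t)u\,dt$ to $y$. Thrust alone therefore reaches the rectangle $X_i\times Y_i(\tau)$, given as

$$
X_i=[v_i-c_i,\ v_i+c_i],\qquad Y_i(\tau)=4p_i+2\tau X_i. \tag{7}
$$

The kernel $2\tau-4t$ is decreasing. For a fixed change $\Delta v$, drag therefore maximizes $\Delta y$ by switching once from $J/2$ to $-J/2$. Integration, symmetry, and convexity give the familiar parabolic lens $|\Delta y|\le J\tau^2/2-2\Delta v^2/J$. Spacecraft $i$ can thus reach $(v,y)$ exactly when

$$
\operatorname{dist}(y,Y_i(\tau))+\frac2J\operatorname{dist}(v,X_i)^2\le\frac{J\tau^2}{2}. \tag{8}
$$

A pair has twice the drag range of one spacecraft. At $J=\tau=1$ it is feasible exactly when

$$
\operatorname{dist}(Y_i(1),Y_j(1))+g_{ij}^2\le1,\qquad g_{ij}:=\operatorname{dist}(X_i,X_j). \tag{9}
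$$

### Drag-only Control

Let all $c_i=0$. Write $v_{ij}=v_i-v_j$ and define the slack $\sigma_{ij}=1-v_{ij}^2-y_i(1)+y_j(1)$. Every pair is feasible exactly when all $\sigma_{ij}\ge0$, and then $|v_{ij}|\le1$.

For fixed $v$, Eq. (8) gives each spacecraft a lower and an upper bound on $y$. A common $y$ exists exactly when the lower bound of $i$ is at most the upper bound of $j$ for all ordered $(i,j)$, including $i=j$. Completing the square shows that this requires $v$ to lie in an interval $I_{ij}$ with center $(v_i+v_j)/2$ and half-width $\ell_{ij}$, given as

$$
4\ell_{ij}^2=J^2\tau^2-J+(J-1)v_{ij}^2-2J(\tau-1)v_{ij}+J\sigma_{ij}. \tag{10}
$$

The swarm is feasible exactly when these right-hand sides are nonnegative and the intervals meet pairwise.

Two facts about the slacks are needed. Direct expansion gives

$$
\sigma_{ij}+\sigma_{jl}=\sigma_{il}+1+2v_{ij}v_{jl}. \tag{11}
$$

Next, let $\mu=|v_i-(v_j+v_l)/2|$ be the distance between the centers of $I_{ii}$ and $I_{jl}$. If every pair is feasible, then

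$$
|v_{jl}|\le2(1-\mu),\qquad\sigma_{jl}\ge(4\mu-3)_+. \tag{12}
$$

The first bound follows from $\mu+|v_{jl}|/2=\max(|v_{ij}|,|v_{il}|)\le1$. For the second, Eq. (11) gives $\sigma_{jl}\ge2v_{ij}v_{il}-1=2\mu^2-v_{jl}^2/2-1\ge4\mu-3$.

### Hybrid Control

With thrust, the gaps between the intervals $X_i$ must be closed by drag. The next lemma divides this work among three spacecraft.

**Lemma 1.** *Label three spacecraft so that $g_{12}\ge g_{13}\ge g_{23}$. Choose $s_1$ with $g_{12}/2\le s_1\le\max(g_{12}/2,g_{13})$, and set $s_2=g_{12}-s_1$ and $s_3=(g_{13}-s_1)_+$. Then $s_1\ge s_2\ge s_3\ge0$. The triple is feasible if $s_1\le J\tau/2$ and, for all $i\ne j$,*

$$
\operatorname{dist}(Y_i(\tau),Y_j(\tau))+\frac2J(s_i^2+s_j^2)\le J\tau^2. \tag{13}
$$

*Proof.* The ordering of the $s_i$ is immediate. The gaps of three intervals satisfy $g_{13}+g_{23}\le g_{12}$. This is clear if $g_{23}=0$, and otherwise the intervals are disjoint and the outer gap contains the other two. Hence $s_2\ge\min(g_{12}/2,\,g_{12}-g_{13})\ge g_{23}$, and $s_i+s_j\ge g_{ij}$ for every pair.

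The intervals $X_i$, each extended by $s_i$ at both ends, therefore share a point $v$. By Eq. (13), the intervals $Y_i(\tau)$, each extended by $J\tau^2/2-2s_i^2/J\ge0$, share a point $y$. The point $(v,y)$ satisfies Eq. (8) for all three spacecraft. ∎

## OPTIMAL ALONG-TRACK MARGINS

### Control Window Margin

**Theorem 2.** *In the along-track model, with any number of spacecraft and no added drag or delta-v, the following hold.*

*(a) Without thrust, if every pair is feasible in time $T$, the swarm is feasible in time $9T/8$.*

*(b) With arbitrary budgets, if every pair is feasible in time $T$, the swarm is feasible in time $5T/4$.*

*(c) Without thrust, if every pair containing one fixed chief is feasible in time $T$, the swarm is feasible in time $4T$.*

*Proof of (a).* By Helly's theorem, consider three spacecraft. At $J=1$ and $\tau=9/8$, Eq. (10) becomes

$$
16\,\ell_{ij}=\sqrt{17-16v_{ij}+64\sigma_{ij}},
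$$

and each radicand is at least $1$. Two intervals $I_{ij}$ can be related in three ways. Repeated indices are allowed below.

*1. They share an index in the same position.* Negating all states replaces $I_{ij}$ by $-I_{ji}$, so it suffices to treat $I_{ij}$ and $I_{il}$. Order $j,l$ so that $b=v_{jl}\in[0,1]$, and put $z=v_{il}\le1$. Then $v_{ij}=z-b$, and Eq. (11) gives $\sigma_{ij}\ge(2zb-1)_+$. The centers are $b/2$ apart, so it suffices to show

$$
8b\le\sqrt{17-16z}+\sqrt{17-16z+16b+64(2zb-1)_+}.
$$

For $b\le1/2$, the right side is at least $1+\sqrt{1+16b}$. This function is concave and is at least $8b$ at $b=0$ and $b=1/2$.

For $b\ge1/2$, the right side decreases in $z$ up to $z=1/(2b)$ and is concave in $z$ afterward. Its minimum therefore occurs at $z=1/(2b)$ or $z=1$, where it equals

$$
\sqrt{17-8/b}+\sqrt{17-8/b+16b}\qquad\text{or}\qquad1+\sqrt{144b-63}.
$$

Both expressions are concave in $b$. Both equal $4$ at $b=1/2$, and they equal $8$ and $10$ at $b=1$. Both are therefore at least $8b$.

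*2. They share an index in opposite positions.* For $I_{ij}$ and $I_{jl}$, the centers are $b/2$ apart, where $b=|v_{il}|$. The inequalities $(1\pm v_{ij})(1\pm v_{jl})\ge0$, with matching signs, give $v_{ij}v_{jl}\ge b-1$. By Eq. (11), $\sigma_{ij}+\sigma_{jl}\ge(2b-1)_+$. Thus

$$
(16\ell_{ij}+16\ell_{jl})^2\ge34-16b+64(2b-1)_+\ge64b^2.
$$

The last inequality holds at $b=0,\tfrac12,1$, and between these points by convexity of $b^2$.

*3. They share no index.* With three spacecraft, the intervals must be of the form $I_{ii}$ and $I_{jl}$. Since $16\ell_{ii}=9$, only $\mu\in[9/16,1]$ needs checking. By Eq. (12), it suffices that

$$
16\mu-9\le\sqrt{32\mu-15+64(4\mu-3)_+}.
$$

At $\mu=9/16,\ 3/4,\ 1$, this reads $0\le\sqrt3$, $3\le3$, and $7\le9$. The right side is concave between consecutive points, which completes (a).

*Proof of (b).* Again consider three spacecraft. Equation (7) gives $Y_i(5/4)=Y_i(1)+X_i/2$, so Eq. (9) implies

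$$
\operatorname{dist}(Y_i(5/4),Y_j(5/4))\le1-g_{ij}^2+g_{ij}/2 .
$$

Lemma 1 therefore applies if $s_1\le5/8$ and

$$
s_i^2+s_j^2\le\tfrac14+\tfrac12\left(g_{ij}-\tfrac14\right)^2. \tag{14}
$$

Write $b=g_{13}$. Choose $s_1=\max(g_{12}/2,b)$ if $b\le1/2$, and $s_1=3/8+b/4$ otherwise. This choice lies in the range required by the lemma and satisfies $s_1\le3/8+g_{12}/4\le5/8$.

Suppose that $s_1+s_j=g_{1j}=z\le1$ and $z/2\le s_1\le3/8+z/4$. Then

$$
s_1^2+s_j^2=\frac{z^2}2+2\Big(s_1-\frac z2\Big)^2\le\frac{z^2}2+\frac{(3-2z)^2}{32}\le\frac{z^2}2+\frac{9-8z}{32},
$$

which is Eq. (14). This covers the pair $(1,2)$ always, and the pair $(1,3)$ when $b>1/2$. When $b\le1/2$, both pairs containing spacecraft 3 satisfy Eq. (14), because $s_3=0$ and $s_1,s_2\le1/2$.

The pair $(2,3)$ remains for $b>1/2$. Here $s_2\le(5-2b)/8$ and $s_3=(6b-3)/8$, so

$$
64(s_2^2+s_3^2)\le40b^2-56b+34 .
$$

For $b\le3/4$ this is at most $16$, which suffices. For $b\ge3/4$, the bound $g_{23}\le1-b$ shows that $64$ times the right side of Eq. (14) is at least $32b^2-48b+34$. This exceeds the displayed bound by $8b(1-b)\ge0$.

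*Proof of (c).* Subtract the chief's uncontrolled motion from all states. Then $|y_i(1)|\le1-v_i^2$, and

$$
|y_i(4)|+2v_i^2\le1+v_i^2+6|v_i|\le8 .
$$

By Eq. (8), every spacecraft can reach the origin at $\tau=4$. ∎

### Drag and Delta-v Margins

If the window cannot be extended, the conflict must be resolved with more drag, more propellant, or both.

**Theorem 3.** *In the along-track model, suppose every pair is feasible in time $T$.*

*(a) Without thrust, the swarm is feasible in time $T$ with drag factor $J_0=(3+\sqrt{41})/8\approx1.175$.*

*(b) With arbitrary budgets, let $J\ge1$ and $0\le\varepsilon\le1/2$ satisfy*

$$
J(J-1+4\varepsilon)\ge\max\left\{\tfrac12(1-2\varepsilon)^2,\ (2-4\varepsilon-J)_+^2\right\}. \tag{15}
$$

*Then the swarm is feasible in time $T$ with drag factor $J$ and budgets $c_i+\varepsilon DT$.*

*Proof of (a).* Consider three spacecraft and set $J=J_0$, so that $(J-1)(4J+1)=1$. Equation (10) gives $4\ell_{ij}^2=(J-1)(J+v_{ij}^2)+J\sigma_{ij}$.

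Two intervals with index sets $\{i,j\}$ and $\{i,l\}$ have centers $|v_{jl}|/2$ apart. By the triangle inequality in the plane, twice the sum of their half-widths is at least

$$
\sqrt{J-1}\left(\sqrt{J+v_{ij}^2}+\sqrt{J+v_{il}^2}\right)\ge\sqrt{(J-1)(4J+v_{jl}^2)}\ge|v_{jl}|.
$$

For $I_{ii}$ and $I_{jl}$, Eq. (12) reduces the requirement to

$$
2\mu\le J+\sqrt{J(J-1)+J(4\mu-3)_+}.
$$

For $\mu\le3/4$, the right side is at least $3/2$ because $J\ge9/8$. On $[3/4,1]$ it is concave, and it equals $2J\ge2$ at $\mu=1$.

*Proof of (b).* Put $R=J/2$ and $Q=R(2R-1+4\varepsilon)$. Equation (15) states that

$$
(\tfrac12-\varepsilon)^2\le Q,\qquad2(1-2\varepsilon-R)_+^2\le Q. \tag{16}
$$

The added budget reduces the gaps between the $X_i$ to $g'_{ij}=(g_{ij}-2\varepsilon)_+\le1-2\varepsilon$. It reduces those between the $Y_i$ to at most $(1-g_{ij}^2-4\varepsilon)_+$. Apply Lemma 1 to any triple, using the gaps $g'_{ij}$ and

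$$
s_1=\min\{R,\ \max(g'_{12}/2,\ g'_{13})\}.
$$

Since all $s_i\le R$, Eq. (13) holds whenever the new $Y$ gap is zero. It therefore suffices to show $s_i^2+s_j^2\le Q+Rg_{ij}^2$.

For the pair $(2,3)$, either $s_3=0$ and $s_2\le\tfrac12-\varepsilon$, or $s_1=R$ and $s_3\le s_2\le1-2\varepsilon-R$. Equation (16) covers both cases. It also covers a pair $(1,j)$ with $s_1=g'_{12}/2$ and $s_j=0$.

Every other pair $(1,j)$ has $s_1+s_j=z:=g'_{1j}>0$ and $g_{1j}=z+2\varepsilon$. Because $s_j\le s_1\le R$, it remains to show

$$
F(z):=\min(z,R)^2+(z-R)_+^2-R(z+2\varepsilon)^2\le Q\qquad\text{on }[0,1].
$$

If $R\ge1$, then $F\le0$. Otherwise $F(0)\le0$, $F$ is convex on $[0,R]$, and $F$ is nonincreasing on $[R,1]$ because $R\ge1/2$. Only $z=R$ remains.

With $\zeta=R+2\varepsilon$, the inequality $F(R)\le Q$ reads $R\le\zeta^2+2\zeta-1$. Since $R\le\zeta$, it holds whenever $\zeta\ge2/3$. If $\zeta<1$, Eq. (16) gives $2(1-\zeta)^2\le\zeta(2\zeta-1)$, which is exactly $\zeta\ge2/3$. ∎

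Equation (15) has two useful endpoints. With no added propellant, the drag factor is $(1+\sqrt3)/2\approx1.366$. With no added drag, $\varepsilon=(3-\sqrt5)/8\approx0.0955$.

The second endpoint turns two-spacecraft costs into a swarm budget. Let $\delta v_{ij}$ be the hybrid delta-v minimum of a pair in the along-track model, and let $c^*$ be the smallest common budget that makes the swarm feasible. Pair feasibility depends only on $c_i+c_j$, so

$$
\tfrac12\max_{i,j}\delta v_{ij}\ \le\ c^*\ \le\ \tfrac12\max_{i,j}\delta v_{ij}+\frac{3-\sqrt5}{8}\,DT. \tag{17}
$$

The width of this interval depends on neither the number of spacecraft nor the size of the reconfiguration.

## VALIDATION BY WORST-CASE RECONFIGURATIONS

The margins are validated analytically, by reconfigurations that require them.

### Optimality of the Along-track Margins

**Theorem 4.** *None of the constants $9/8$, $5/4$, $4$, and $J_0$ can be reduced. For every $J\ge1$ and $\varepsilon\in[0,1/2]$ that violate Eq. (15), the conclusion of Theorem 3(b) fails for some three spacecraft with equal budgets. The upper bound in Eq. (17) is attained.*

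**Table 2. Worst-case reconfigurations, listed as $(v_i,\ y_i(1);\ c_i)$.**

| Case | Spacecraft 1 | Spacecraft 2 | Spacecraft 3 |
|---|---|---|---|
| 1 | $(0,0;0)$ | $(1,0;0)$ | $(\frac12,-\frac34;0)$ |
| 2 | $(\frac54,0;\frac14)$ | $(0,\frac12;0)$ | $(0,-\frac12;0)$ |
| 3 | $(0,0;0)$ | $(1,0;0)$ | $(-1,0;0)$ |
| 4 | $(-1,-1;\frac12)$ | $(1,-1;\frac12)$ | $(0,2;\frac12)$ |
| 5 | $(\frac32,0;\frac12)$ | $(-\frac12,\frac32;\frac12)$ | $(-\frac12,-\frac32;\frac12)$ |

*Proof.* In Table 2, every pair satisfies Eq. (9) with equality, except the pair $(2,3)$ of Case 3, in which spacecraft 1 is the chief. It suffices to consider $\tau\ge1$. By Eq. (8), a common final state must satisfy $\operatorname{dist}(v,X_i)\le J\tau/2$ and

$$
\operatorname{dist}(Y_i(\tau),Y_j(\tau))+\frac2J\left[\operatorname{dist}(v,X_i)^2+\operatorname{dist}(v,X_j)^2\right]\le J\tau^2. \tag{18}
$$

*Case 1.* Take $J=1$ and $\tau\le3/2$. Spacecraft 1 forces $v\le\tau/2$, and Eq. (18) for $(2,3)$ reads $\tau+4(3/4-v)^2\le\tau^2$. Thus $\tau+(3/2-\tau)^2\le\tau^2$, or $\tau\ge9/8$. Now take $\tau=1$. One of $v_1,v_2$ is at least $1/2$ from $v$. Pairing that spacecraft with spacecraft 3 gives $3/4+1/(2J)\le J$, or $J\ge J_0$.

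*Case 2.* With $J=1$ and $\tau\le2$, spacecraft 1 forces $v\ge1-\tau/2$. The pair $(2,3)$ gives $1+(2-\tau)^2\le\tau^2$, or $\tau\ge5/4$.

*Case 3.* With $J=1$, the pair $(2,3)$ gives $4(\tau-1)+4\le\tau^2$, or $\tau\ge4$.

*Case 4.* Take $\tau=1$ and add $\varepsilon$ to each budget. One of $X_1,X_2$ is at least $\tfrac12-\varepsilon$ from $v$. Pairing that spacecraft with spacecraft 3 gives $1-4\varepsilon+(\tfrac12-\varepsilon)^2/R\le2R$, which is the first inequality of Eq. (16).

*Case 5.* With the same addition, spacecraft 1 forces $v\ge1-\varepsilon-R$. Both $X_2$ and $X_3$ are then at least $(1-2\varepsilon-R)_+$ from $v$, and the pair $(2,3)$ gives the second inequality of Eq. (16). At $J=1$ this requires $\varepsilon\ge(3-\sqrt5)/8$, so Eq. (17) is attained. ∎

For scale, the $\delta a$ dominant example in Table 2 of [1] gives $DT\approx0.1690-0.1157=0.0533$ m/s over 30 orbits. Treating that density as constant, Case 1 has initial errors $a\delta a\approx(0,95,47)$ m and $a\delta\lambda\approx(0,13.4,11.7)$ km. Any two of these CubeSats can remove their relative error by drag in 30 orbits, while the three together need 33.75. No swarm with 30-orbit pairs needs longer. For the same window, the interval in Eq. (17) is about 5.1 mm/s wide.

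### Optimality of the General Drag Factor

**Theorem 5.** *Let $m=d+1$, and consider $m$ spacecraft with $r_i=1$ and no thrust.*

*(a) For every $d$ and $2\le k\le m$, there are a function $\boldsymbol\gamma$ and a reconfiguration in which every group of $k$ is feasible but the swarm requires the drag factor $2-k/m$.*

*(b) For the ROE dynamics of Eq. (1), any $T>0$, and $(d,k)=(2,2)$, $(4,2)$, or $(4,4)$, the same factor is approached arbitrarily closely with continuous positive densities.*

*Proof of (a).* Identify $\mathbb R^d$ with the subspace $H\subset\mathbb R^m$ of vectors with zero coordinate sum, and let $\boldsymbol e_i$ be the standard basis. Only differences of errors matter, so the errors may lie in a translate of $H$. Choose a piecewise constant $\boldsymbol\gamma$ such that

$$
Z=\sum_{i<j}[-1,1](\boldsymbol e_i-\boldsymbol e_j),\qquad\text{and set}\qquad\boldsymbol x_i=(2m-k)\boldsymbol e_i .
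$$

For a group $S$ of size $k$, let $\boldsymbol z_S$ have coordinates $m-k+1$ on $S$ and $2-k$ elsewhere. For $i\in S$,

$$
\boldsymbol x_i-\boldsymbol z_S=\sum_{j\ne i}(\boldsymbol e_i-\boldsymbol e_j)+\sum_{h\notin S}\ \sum_{j\in S\setminus\{i\}}(\boldsymbol e_h-\boldsymbol e_j)\in Z,
$$

so $S$ is feasible. Every coordinate of a point of $Z$ is at most $m-1$, and a common final error $\boldsymbol z$ has coordinate sum $2m-k$. Summing the $i$th coordinate of $\boldsymbol x_i-\boldsymbol z\in JZ$ over $i$ gives $(2m-k)(m-1)\le Jm(m-1)$.

*Proof of (b).* Choose $m$ distinct times $t_j$ in a subinterval of $(0,T)$ shorter than $\pi/\nu$. Any $d$ of the vectors $\boldsymbol\gamma_0(t_j)$ are independent. This is clear for $d=2$. For $d=4$, suppose a combination of $1,t,\cos\nu t,\sin\nu t$ has four zeros there. Its second derivative then has two zeros less than $\pi/\nu$ apart, so the combination is affine and hence zero.

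It follows that $\sum_j\alpha_j\boldsymbol\gamma_0(t_j)=0$ with all $\alpha_j\ne0$. A linear isomorphism onto $H$ sends $\alpha_j\boldsymbol\gamma_0(t_j)$ to $\boldsymbol e_j-\boldsymbol e_{j+1}$, with indices taken modulo $m$. Let $q(t)\,dt$ converge weakly to point masses $|\alpha_j|$ at the times $t_j$. The support functions then converge uniformly on the unit sphere, so $Z$ converges to

$$
Z_\infty=\sum_j[-1,1](\boldsymbol e_j-\boldsymbol e_{j+1}).
$$

This set has nonempty interior in $H$. For any $\kappa\in(0,1)$, some continuous positive density therefore gives $(1-\kappa)Z_\infty\subset Z\subset(1+\kappa)Z_\infty$. After scaling the errors by $1-\kappa$, it suffices to treat $Z_\infty$.

A vector of $H$ lies in $Z_\infty$ exactly when its cyclic partial sums lie in an interval of length $2$. In particular, each of its coordinates is at most $2$.

For $k=2$, take $\boldsymbol x_i=4\boldsymbol e_i$. Each pair can meet at its midpoint. The summation used in (a) gives $4(m-1)\le2mJ$, or $J\ge2-2/m$.

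For $k=4$ and $m=5$, take $\boldsymbol x_i=2(\boldsymbol e_i-\boldsymbol e_{i-1}-\boldsymbol e_{i+1})$. The group omitting $j$ can meet at $-2\boldsymbol e_j$, because the nonzero coordinates of $\boldsymbol x_i+2\boldsymbol e_j$ alternate cyclically between $2$ and $-2$. The same summation gives $12\le10J$, or $J\ge6/5$. ∎

## CONCLUSIONS AND FUTURE WORK

Two-spacecraft hybrid solutions do not decide whether a swarm can be reconfigured, but they decide it within margins that do not grow with the swarm. For any common density history, pairwise feasibility by drag implies in-plane swarm feasibility with a drag factor of $8/5$, and each additional spacecraft in the groups checked removes $1/5$. In the along-track model, the window must grow by at most 12.5% without thrust and 25% with thrust. Alternatively, each spacecraft needs added delta-v of less than one tenth of $DT$. These guarantees require checking deputies against one another, since checks against the chief alone can underestimate the time by a factor of four.

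Two constants are not determined here. For $k=3$ and the specific in-plane dynamics of Eq. (1), the worst-case drag factor is only shown to lie between $6/5$ and $7/5$. The densities in Theorem 5(b) are also strongly concentrated in time, so the factors for all four in-plane ROE at constant density may be smaller than those in Table 1. All results concern the linear model and have not been tested in a full-force simulation. Finite slew rates, collision avoidance, and density differences across a widely separated swarm remain to be included.
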